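# On the Migration of Delay-Constrained Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks that carry real-time traffic are rerouted regularly, and their delay guarantees should hold while the traffic is moving. We consider M/M/1 link delays, with a delay bound on every path that carries flow. Interpolating between two feasible flows may then violate the bounds. We ask how much traffic must be shed to move continuously from one feasible flow to another when all paths are available. Deciding whether a lossless migration exists is shown to be PSPACE-complete, even for one commodity. Our main result concerns commodities with a common source: between any two feasible flows of total value at least $F$, a total value of $F/56$ can be maintained, whatever the network and the delay bounds. A single intermediate flow suffices, and it is computed in polynomial time by splicing old and new paths. No fraction above $1/2$ can be guaranteed, and no constant fraction can be guaranteed using only the old and new paths. For commodities sharing both source and destination, we also determine the worst-case concurrent throughput of a migration up to a constant factor.

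## 1 Introduction

Operators of latency-sensitive services recompute their routing whenever demands change or equipment is taken down. The new routing must then be installed on a network that is already carrying traffic. We study this transition in the model of the Delay-Constrained Maximum Concurrent Flow (DCMCF) problem of Ben-Ameur, Beraud-Sudreau, Kerivin and Martin [1].

Let $D=(V,A)$ be a directed graph with capacities $c_a>0$. Each commodity $k\in K$ has a source $s^k$, a destination $t^k\neq s^k$, a size $b^k>0$ and a maximum delay $d^k$. We write $\beta=\max_k b^k/\min_k b^k$. Throughout, $P^k$ is the set of **all** simple paths from $s^k$ to $t^k$. Paths of different commodities are regarded as distinct, and $\chi_p\in\{0,1\}^A$ is the incidence vector of $p$.

A flow $f$ assigns an amount $f_p\ge0$ to every path, and *uses* $p$ if $f_p>0$. In algorithmic statements, data are rational and a flow is given by the list of its used paths. The load, value and throughput of $f$ are
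$$y(f)=\sum_p f_p\chi_p,\qquad |f|=\sum_p f_p,\qquad \gamma(f)=\min_{k\in K}\frac1{b^k}\sum_{p\in P^k}f_p .$$
The flow is *feasible* if $y_a(f)<c_a$ for every arc $a$ and
$$\sum_{a\in p}\frac1{c_a-y_a(f)}\le d^k\quad\text{if } f_p>0,\qquad \forall k\in K,\ p\in P^k. \tag{1}$$
DCMCF asks for a feasible flow of maximum throughput. Observe that if $f$ is feasible, so is every flow $f'\le f$.

A *migration* from $f$ to $g$ is a continuous family $(f^\tau)_{\tau\in[0,1]}$ of feasible flows with $f^0=f$ and $f^1=g$. Its value is $\min_\tau|f^\tau|$ and its throughput is $\min_\tau\gamma(f^\tau)$. One can always migrate through the zero flow. Our question is how much of the traffic can be kept.

The question is trivial when the feasible set is convex. Here, however, a path that is being emptied must meet its bound until it is empty, and by then the new paths may be almost fully loaded. As shown in [1, Theorem 5.1], a convex set of feasible flows must, for each path, either enforce its bound everywhere or never use it. We study how these convex pieces are connected.

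### 1.1 Related work

**Delay-constrained flows.** Convex relaxations of (1) are developed in [1, 2, 9]. In [1], DCMCF is proved strongly NP-hard for three commodities with a common source and destination, and an approximation algorithm is given for listed paths. Minimizing the largest delay of a used path is studied in [6]. In [12], bounds on average delays are turned into bounds on maximum delays by discarding slow paths, and Lemma 3.2 ends with a step of this kind. All these works compute one flow. We are not aware of earlier work on transitions between flows satisfying (1).

**Network updates.** Congestion-free updates are surveyed in [8]. For splittable flows, any positive fraction of spare capacity allows a lossless update [10], and the existence of one can be decided in polynomial time [4]. In [11], rates are reduced when an update is blocked. The obstacle in these models is that switches are not synchronized. Under (1), a loss can be unavoidable even with perfect synchronization.

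**Reconfiguration and path exchanges.** Our reduction starts from a word problem of Wrochna [16]. It encodes conflicts by arcs shared between two families of paths, as in Even, Itai and Shamir [7]. Joining the beginning of a path of one family to the end of a path of another is classical in linkage theory [13]. The networks of Proposition 5.1 are variants of those of Braess [3] and Roughgarden [14].

### 1.2 Contributions and paper organization

In Section 2, we prove that deciding the existence of a lossless migration is PSPACE-complete for one commodity. For two commodities with the same source and destination, the best throughput of a migration is PSPACE-hard to approximate within $\beta^{1-\varepsilon}$, for every fixed $\varepsilon\in(0,1)$.

Section 3 derives a linear matrix inequality satisfied by all feasible flows. Section 4 uses it to prove the main result, Theorem 4.1: if the commodities have a common source, any two feasible flows of value at least $F$ are joined by a migration of value at least $F/56$.

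Section 5 shows that the best constant is at most $1/2$, and that both the additional paths and the common source are needed. For a common source and destination, it also shows that the fraction of the throughput that can be guaranteed is $\Theta(b^{k_0}/\sum_k b^k)$, where $k_0$ has the smallest maximum delay.

## 2 Complexity

Let $H=(\Sigma,R)$ be a digraph. An *$H$-word* is a word over $\Sigma$ in which every pair of consecutive letters belongs to $R$. One $H$-word is *reachable* from another if it can be obtained by changing one letter at a time, passing only through $H$-words. There is a fixed $H$ for which deciding reachability between two given $H$-words of equal length is PSPACE-complete [16, Theorem 3].

Consider words of length $n\ge2$. A *conflict* of index $i$ is a triple $(i,x,x')$ with $1\le i<n$ and $(x,x')\in\Sigma^2\setminus R$. The *length* of a path is $\ell(p)=\sum_{a\in p}1/c_a$. The network has the following elements.

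- **Stations.** These are $M$ vertex-disjoint arcs of capacity 2: the *hubs* $e_0,\dots,e_{n+1}$ and one arc per conflict. They are ranked from 1 to $M$, with the hubs in order and the conflicts of index $i$ between $e_i$ and $e_{i+1}$. Put $B=20M$, $\Lambda=4BM$ and $C=6\Lambda$.
- **Wires.** A wire of length $\lambda$, where $2\lambda$ is a positive integer, is a path of $C\lambda$ new arcs of capacity $C$ with new interior vertices.
- **Lanes.** For $1\le i\le n$ and $x\in\Sigma$, lane $(i,x)$ visits $e_{i-1}$, $e_{i+1}$ and all conflicts $(i-1,\cdot,x)$ and $(i,x,\cdot)$. It visits them by increasing rank if $i$ is odd, and by decreasing rank if $i$ is even. Consecutive stations of the lane, of ranks $j$ and $j'$, are joined head to tail by a new wire of length $B|j-j'|-\frac12$.
- **Terminals.** The source $s$ is the tail of $e_0$, and $t$ is a new vertex. Let $e_{\rm ev}$ and $e_{\rm od}$ be the last hubs of even and odd index. The *entry* is a wire from $s$ to the tail of $e_{\rm od}$. The *odd exit* is a wire from the head of $e_{\rm ev}$ to $t$. The *even exit*, specified below, joins the head of $e_1$ to $t$.

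An *odd path* goes from $e_0$ to $e_{\rm ev}$ along one lane for each odd $i$, and then takes the odd exit. We choose the length of this exit so that odd paths have length $\Lambda$. An *even path* takes the entry, goes from $e_{\rm od}$ to $e_1$ along one lane for each even $i$, and then takes the even exit. We choose the length of the entry so that even paths have length $\Lambda-B$ before their exit. The entry and the odd exit each have length at least $3BM$.

We define two instances, in which all commodities go from $s$ to $t$.

- **Instance I.** Let $\delta=1/(8M)$. The even exit is one arc of capacity $1+\delta/2$. There is one commodity, of size $1+\delta$ and maximum delay $\Lambda+M\delta$.
- **Instance II.** Let $0<\delta\le1/(8M)$. The even exit is a wire of length $2\Lambda$. A *light* commodity has size $\delta$ and maximum delay $\Lambda+M\delta$. A *heavy* commodity has size 1 and maximum delay $3\Lambda$.

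An odd path and an even path together spell a word. They can only share conflicts, and they share none exactly when the word is an $H$-word. For an $H$-word $W$, let $f_W$ send $\delta$ on its odd path and 1 on its even path. In Instance II, these amounts belong to the light and the heavy commodity, respectively.

**Proposition 2.1.** *In both instances, $f_W$ is feasible. If $W'$ is reachable from $W$, there is a migration of throughput 1 from $f_W$ to $f_{W'}$.*

*Proof.* It suffices to check every convex combination of $f_W$ and $f_{W'}$ when the words differ in at most one letter. No used odd path then shares an arc with a used even path. Loads are therefore at most $\delta$ on the former and at most 1 on the latter.

Under loads at most $x\le1$, the delay of a station exceeds its length by at most $x/2$. The delay of a wire arc exceeds its length by at most $2x/C^2$, and an odd or even path has at most $3\Lambda C$ wire arcs. The total excess on stations and wires is at most $(M/2+1)x\le Mx$.

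Odd paths thus have delay at most $\Lambda+M\delta$. Even paths have delay at most $\Lambda-B+M+2/\delta\le\Lambda$ in Instance I, and at most $3\Lambda-B+M\le3\Lambda$ in Instance II. ∎

For the converse, call a used path *light* if it takes the odd exit (Instance I) or belongs to the light commodity (Instance II).

**Lemma 2.1.** *In a feasible flow, every light path is odd, and every used path that avoids $e_0$ and $e_{\rm ev}$ is even.*

The proof, given in Appendix A.1, uses the fact that odd and even lanes run in opposite directions, so that mixing them makes a path too long.

**Proposition 2.2.** *Suppose that a migration from $f_W$ to $f_{W'}$ has throughput at least 1 in Instance I, or greater than $8M\delta$ in Instance II. Then $W'$ is reachable from $W$.*

*Proof.* At every time, the value exceeds $8M\delta$ and some path is light. In Instance I, the latter holds because the even exit cannot carry $1+\delta$.

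A station of load $x$ has delay at least $\frac12+\frac x4$. Since a light path has length $\Lambda$, the loads of its stations sum to at most $4M\delta$. Let $p$ and $p'$, possibly equal, be light at the same time. Some used path $r$ must then avoid all their stations, and $r$ is even by Lemma 2.1. Hence $(p,r)$ and $(p',r)$ both spell $H$-words.

Two $H$-words that agree in all odd positions, or in all even positions, are reachable from each other, since the positions where they differ are pairwise nonadjacent. A light path therefore determines a reachability class, that of the $H$-words with its odd letters. By the previous paragraph, all paths that are light at time $\tau$ determine the same class.

A path used at time $\tau$ is used at all nearby times. The class is thus locally constant, hence constant on $[0,1]$. It contains both $W$ and $W'$. ∎

**Theorem 2.1.** *Given two feasible flows $f,g$ and a rational $\mu$, it is PSPACE-complete to decide whether some migration from $f$ to $g$ has throughput at least $\mu$. Moreover, the following hold for flows with $\gamma(f)=\gamma(g)=1$.*

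1. *The problem is PSPACE-hard for one commodity and $\mu=1$.*
2. *Fix $\varepsilon\in(0,1)$. For two commodities with the same source and destination, it is PSPACE-hard to distinguish whether some migration has throughput 1 or all have throughput at most $\beta^{-(1-\varepsilon)}$.*

*Proof.* Both constructions have polynomial size. Part 1 follows from Propositions 2.1 and 2.2 for Instance I. For part 2, use Instance II with $\delta=(8M)^{-\lceil1/\varepsilon\rceil}$. Then $\beta=1/\delta$ and $8M\delta\le\beta^{-(1-\varepsilon)}$. Membership in PSPACE is proved in Appendix A.2. ∎

## 3 A matrix inequality for feasible flows

This section makes no assumption on sources or destinations. The *slack* of $p\in P^k$ is $\sigma_p=d^k-\ell(p)$. For $u,u'\in\mathbb R^A$, let
$$\langle u,u'\rangle=\sum_{a\in A}\frac{u_au'_a}{c_a^2},\qquad \|u\|^2=\langle u,u\rangle .$$
Sums involving $f_p$ range over the paths used by $f$.

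### 3.1 Linearization of the delays

**Lemma 3.1.**

1. *If $f$ is feasible, then $0<\langle y(f),\chi_p\rangle\le\sigma_p$ for every used path $p$.*
2. *If $y(f)\le2c$ and $\langle y(f),\chi_p\rangle\le5\sigma_p$ for every used path $p$, then $f/7$ is feasible.*

*Proof.* Let $q_a(x)=\frac1{c_a-x}-\frac1{c_a}=\frac{x}{c_a(c_a-x)}$. Constraint (1) reads $\sum_{a\in p}q_a(y_a(f))\le\sigma_p$. Part 1 follows from $q_a(x)\ge x/c_a^2$. Part 2 follows from $q_a(x/7)\le x/(5c_a^2)$ for $0\le x\le2c_a$. ∎

### 3.2 The inequality

**Proposition 3.1.** *Every feasible flow $f$ satisfies*
$$\sum_p\frac{f_p}{\sigma_p}\langle u,\chi_p\rangle^2\le\|u\|^2\qquad\forall u\in\mathbb R^A. \tag{2}$$
*Moreover, the vector $\hat y(f)=\sum_pf_p\sigma_p^{-1/2}\chi_p$ satisfies $\|\hat y(f)\|^2\le|f|$.*

*Proof.* We use the classical Schur test, with weights $y=y(f)$. By the Cauchy–Schwarz inequality and Lemma 3.1, a used path satisfies
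$$\langle u,\chi_p\rangle^2\le\langle y,\chi_p\rangle\sum_{a\in p}\frac{u_a^2}{c_a^2y_a}\le\sigma_p\sum_{a\in p}\frac{u_a^2}{c_a^2y_a}.$$
Multiplying by $f_p/\sigma_p$ and summing gives (2), since $\sum_{p\ni a}f_p=y_a$. For $\hat y=\hat y(f)$, Cauchy–Schwarz and (2) give
$$\|\hat y\|^2=\sum_pf_p\sigma_p^{-1/2}\langle\hat y,\chi_p\rangle\le\sqrt{|f|}\,\|\hat y\|.\qquad∎$$

**Remark 3.1.** Inequality (2) states that $\sum_p(f_p/\sigma_p)\chi_p\chi_p^{\top}\preceq\operatorname{diag}(c_a^2)$. This is a linear matrix inequality in $f$, so it can also be added to any convex relaxation of DCMCF.

### 3.3 Interaction between two flows

We call $(f,g)$ an *ordered pair of value $\Phi>0$* if $f$ and $g$ are feasible, $|f|=|g|=\Phi$, and $\sigma_p\le\sigma_r$ whenever $f$ uses $p$ and $g$ uses $r$. For a path $r$ used by $g$, define
$$z^r=\sum_{r':\,\sigma_{r'}\le\sigma_r}g_{r'}\chi_{r'},\qquad \Gamma_r=\langle y(f),\chi_r\rangle+\sum_p\frac{f_p}{\sigma_p}\langle\chi_p,\chi_r\rangle\langle\chi_p,z^r\rangle .$$
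The first term of $\Gamma_r$ measures how much $f$ delays $r$. The second measures how much the load $z^r$ delays the paths of $f$ that meet $r$. We call $r$ *good* if $\Gamma_r\le4\sigma_r$.

**Lemma 3.2.** *In an ordered pair of value $\Phi$, the flow $g$ sends at least $\Phi/2$ on good paths.*

*Proof.* Let $\hat y=\hat y(f)$ and $\hat z=\hat y(g)$. The ordering of the slacks gives $y(f)\le\sqrt{\sigma_r}\,\hat y$ and $z^r\le\sqrt{\sigma_r}\,\hat z$ coordinatewise. All vectors involved are nonnegative, so
$$\sum_rg_r\frac{\Gamma_r}{\sigma_r}\le\langle\hat y,\hat z\rangle+\sum_p\frac{f_p}{\sigma_p}\langle\chi_p,\hat z\rangle^2\le\|\hat y\|\|\hat z\|+\|\hat z\|^2\le2\Phi,$$
where the last two steps use Proposition 3.1. Paths with $\Gamma_r>4\sigma_r$ therefore carry at most $\Phi/2$. ∎

## 4 A migration algorithm and its performance guarantee

In this section, all commodities have the same source $s$. A small amount sent on a new path $r$ can make many old paths late. We therefore first use only a piece of $r$, which is reached and left along old paths. The piece must be short enough to spare most of the old flow. The resulting path must also have enough slack to withstand the new flow when it arrives.

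### 4.1 Splicing paths

For $u\in\mathbb R^A_{\ge0}$, define the *excess* of a path $p$ by $E_u(p)=\langle u,\chi_p\rangle-5\sigma_p$.

**Lemma 4.1.** *Let $f$ be feasible, let $U$ be a set of paths used by $f$, and let $u\ge0$. Suppose that a path $r$ satisfies*
$$E_u(r)+\sum_{p\in U}\frac{f_p}{\sigma_p}\langle\chi_p,\chi_r\rangle\,E_u(p)\le0. \tag{3}$$
*Then one can find in polynomial time a path $w$, a possibly empty subpath $J$ of $r$, and a list $\Pi$ of at most two members of $U$, possibly equal, such that:*

1. *$\chi_w\le\chi_J+\sum_{p\in\Pi}\chi_p$, and $w$ belongs to the commodity of $r$ or of a member of $\Pi$;*
2. *$\sum_{p\in U}\frac{f_p}{\sigma_p}\langle\chi_p,\chi_J\rangle\le1$;*
3. *$E_u(w)\le0$.*

*Proof.* Give each pair $(a,p)$ with $p\in U$ and $a\in r\cap p$ a half-open interval of length $f_p/(\sigma_pc_a^2)$. Lay these intervals end to end, following the order of the arcs on $r$. By Lemma 3.1, $\sigma_p\ge y_a(f)/c_a^2$ for each such pair. The intervals of any one arc thus have total length at most 1.

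Choose $\theta$ uniformly in $[0,1)$ and mark the pairs whose interval meets $\theta+\mathbb Z$. Each pair is marked with probability equal to its length, and at most one pair per arc is marked. Let $(a_1,p_1),\dots,(a_m,p_m)$ be the marked pairs, in order. The expectation of $E_u(r)+\sum_iE_u(p_i)$ is the left side of (3). Fix $\theta$ for which this quantity is at most 0. Only polynomially many markings occur, so they can all be tried.

Let $v_i$ be the tail of $a_i$. Put $p_0=p_{m+1}=r$ and $v_0=s$, and let $v_{m+1}$ be the end of $r$. For $0\le i\le m$, let $w_i$ be the walk that follows $p_i$ from $s$ to $v_i$, then $r$ from $v_i$ to $v_{i+1}$, and then $p_{i+1}$ to its end. Assign $w_i$ to the commodity of $p_{i+1}$.

Extend the excess to a walk $w$ of commodity $k$ by
$$E_u(w)=\sum_{a\in w}\Big(\frac{u_a}{c_a^2}+\frac5{c_a}\Big)-5d^k,$$
counting arcs with multiplicity. The families $(w_0,\dots,w_m)$ and $(r,p_1,\dots,p_m)$ have the same multiset of arcs and the same multiset of commodities. Hence
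$$\sum_{i=0}^mE_u(w_i)=E_u(r)+\sum_{i=1}^mE_u(p_i)\le0 .$$
Take $i$ with $E_u(w_i)\le0$, and obtain $w$ by deleting the cycles of $w_i$. This does not increase the excess, which proves property 3.

Let $J$ be the part of $r$ strictly after $a_i$ (if $i\ge1$) and strictly before $a_{i+1}$ (if $i<m$). Let $\Pi$ consist of $p_i$ (if $i\ge1$) and $p_{i+1}$ (if $i<m$). Property 1 holds because $a_i$ is the arc of $p_i$ leaving $v_i$. The intervals of the arcs of $J$ are consecutive and avoid $\theta+\mathbb Z$, which gives property 2. ∎

### 4.2 Construction of the intermediate flow

Let $(f,g)$ be an ordered pair of value $\Phi$. By Lemma 3.2, we can choose flows $g^-$ and $g^+$ on good paths, each of value $\Phi/4$, with $g^-+g^+\le g$. Sorting by slack, we can also ensure that no path of $g^-$ has a larger slack than a path of $g^+$.

Algorithm 1 turns $g^+$ into a flow $h$ on spliced paths. The vector $\xi$ records the load of the subpaths $J$. An old path loses flow both when it takes part in a splice and when it is delayed by one.

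> **Algorithm 1.** Start with $\bar f=f$, $\bar g=g^+$, $h=0$ and $\xi=0$. While $\bar g\ne0$:
>
> 1. Let $r$ be a path of largest slack used by $\bar g$. Let $U$ be the set of paths used by $\bar f$, and let $u=y(f)+\xi+y(\bar g+g^-)$.
> 2. Apply Lemma 4.1 to $f,U,u,r$, obtaining $w,J,\Pi$. For $p\in U$, let $\pi_p=n_p+\frac{f_p}{\sigma_p}\langle\chi_p,\chi_J\rangle$, where $n_p$ is the multiplicity of $p$ in $\Pi$.
> 3. Let $\eta$ be the largest number with $\eta\le\bar g_r$ and $\eta\pi_p\le\bar f_p$ for all $p\in U$.
> 4. Add $\eta$ to $h_w$ and $\eta\chi_J$ to $\xi$. Subtract $\eta$ from $\bar g_r$, and $\eta\pi_p$ from $\bar f_p$ for each $p\in U$.

**Lemma 4.2.** *Condition (3) holds at every iteration, and Algorithm 1 runs in polynomial time. Initially and after every iteration, with $u$ defined as in step 1:*

1. *$u$ has not increased in any coordinate, and $u\le y(f)+y(g)$;*
2. *$y(\bar f+h)\le y(f)+\xi$;*
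3. *$\langle\xi,\chi_p\rangle\le\sigma_p$ for every path $p$ used by $\bar f$;*
4. *$|\bar f|\ge\Phi-3|h|$;*
5. *no commodity sends more in $\bar f+h+\bar g+g^-$ than in $f+g$.*

The proof is in Appendix B. Treating paths by decreasing slack ensures that the load still to come is at most $z^r$, and (3) then follows because $r$ is good.

**Proposition 4.1.** *At termination, each of $\bar f$, $h$ and $g^-$ has value at least $\Phi/4$. The flows $(\bar f+h)/7$ and $(h+g^-)/7$ are feasible.*

*Proof.* We have $|h|=|g^+|=\Phi/4$, so $|\bar f|\ge\Phi/4$ by part 4 of Lemma 4.2.

Let $u^*=y(f)+\xi+y(g^-)$ be the final vector $u$. By parts 1 and 2, the loads of $\bar f+h$ and of $h+g^-$ are at most $u^*\le y(f)+y(g)\le2c$. We check the remaining hypothesis of Lemma 3.1(2) for each kind of used path.

- A path $w$ of $h$ had $E_u(w)\le0$ when it was selected. Since $u^*\le u$, it satisfies $\langle u^*,\chi_w\rangle\le5\sigma_w$.
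- A path $r$ of $g^-$ is good, so $\langle u^*,\chi_r\rangle\le\langle y(f),\chi_r\rangle+\langle y(g),\chi_r\rangle\le\Gamma_r+\sigma_r\le5\sigma_r$.
- A path $p$ of $\bar f$ only has to be checked in $\bar f+h$. Parts 2 and 3 give $\langle y(\bar f+h),\chi_p\rangle\le2\sigma_p$. ∎

### 4.3 Performance guarantee

**Theorem 4.1.** *Suppose that all commodities have the same source and may use all paths. Let $f$ and $g$ be feasible flows of value at least $F>0$. One can compute in polynomial time flows $f'\le f$, $g'\le g$ and $h'$, each of value at least $F/56$, such that $f'+h'$ and $h'+g'$ are feasible. The four segments*
$$f\to f'\to h'\to g'\to g$$
*form a migration of value at least $F/56$. Along it, no commodity sends more than the larger of its amounts in $f$ and $g$.*

*Proof.* Scale $f$ and $g$ down to value $F$. Sort the paths of each flow by slack, and cut the flow into a lower and an upper half of value $F/2$, dividing the amount of one path if necessary. Let $m_f$ and $m_g$ be the largest slacks in the two lower halves.

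The statement is symmetric in $f$ and $g$, so assume $m_f\le m_g$. The lower half of $f$ and the upper half of $g$ then form an ordered pair of value $\Phi=F/2$. Run Algorithm 1 on this pair, and put $f'=\bar f/7$, $h'=h/7$ and $g'=g^-/7$. Proposition 4.1 gives the values and the feasibility of the two sums.

Every point of the four segments is dominated by one of the feasible flows $f$, $f'+h'$, $h'+g'$ and $g$, and is therefore feasible. The last assertion follows from Lemma 4.2(5). ∎

**Remark 4.1.** Because the sums are feasible, the paths may be updated in any order within a segment. Reversing the arcs gives the theorem for a common destination.

**Remark 4.2.** The proof applies to all nondecreasing delays $d_a\ge0$ that satisfy
$$\alpha_ax\le d_a(x)-d_a(0)\le\frac{\alpha_ax}{1-x/c_a}\qquad(0\le x<c_a)$$
for some given $\alpha_a>0$. One replaces the lengths $1/c_a$ by $d_a(0)$ and the weights $1/c_a^2$ by $\alpha_a$. This covers propagation delays and M/G/1 queues.

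## 5 Limits of migration

### 5.1 Unavoidable losses

Consider one commodity and two feasible flows of value 1, each using at most $N$ paths. One can reduce the old flow to $1/N$ on its heaviest path, shift this amount to the heaviest new path, and then restore the new flow. This migration has value $1/N$. Without additional paths, that guarantee cannot be improved.

**Proposition 5.1.** *For all $N\ge2$ and $\varepsilon\in(0,\frac12)$, there is a single-commodity instance with feasible flows $f,g$ of value 1, each using at most $N$ paths, such that every migration using only their paths has value at most $1/N+\varepsilon$. For $N=2$, the bound holds for all migrations.*

*Proof.* Let $r$ be a path $s=v_0\to\dots\to v_N=t$ of arcs of capacity 2, and let the maximum delay be $N$. Put $\Delta=N-\frac1{2-1/N}$.

For $1\le i\le N$, the path $p_i$ consists of $(v_{i-1},v_i)$ and $m$ private arcs of capacity $1/N+m/\Delta$. These arcs lead from $s$ to $v_{i-1}$ (if $i>1$) and from $v_i$ to $t$ (if $i<N$), through new vertices. Let $f$ send $1/N$ on each $p_i$, and let $g$ send 1 on $r$. In both flows, every used path has delay exactly $N$.

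The total length $\Delta_m$ of the private arcs of $p_i$ tends to $\Delta$ as $m$ grows. Take $m$ so large that
$$\Delta_m+\frac1{2-1/N-\varepsilon}>N .$$
At some time in any migration, $r$ carries exactly $1/N+\varepsilon$. No $p_i$ can be used at that time, which proves the first claim.

For $N=2$, the only other path consists of all $2m$ private arcs. Its length tends to $8/3>2$, so it is unusable for large $m$. ∎

**Remark 5.1.** Theorem 4.1 fails for two commodities with different sources and destinations. For $N\ge5$, take a path $u_1\to v_1\to u_2\to\dots\to v_N$ and arcs $(s,u_i)$ and $(v_i,t)$, all of capacity 2. Commodity 1 goes from $s$ to $t$ with maximum delay $3/(2-1/N)$. Commodity 2 goes from $u_1$ to $v_N$ with maximum delay $2N-1$.

Each commodity alone can send one unit. The usable paths of commodity 1 are the paths $s\to u_i\to v_i\to t$, and they have slack at most $1/N$. By Lemma 3.1, none is used when commodity 2 sends $5/N$. Every migration between the two unit flows thus has value at most $5/N$.

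### 5.2 Concurrent throughput

Theorem 4.1 protects the total traffic, but it may interrupt individual commodities. For a common source and destination, we can determine the cost of protecting all of them.

**Theorem 5.1.** *Suppose that all commodities have the same source and destination and may use all paths. Let $k_0$ have the smallest maximum delay, and put $\rho=b^{k_0}/\sum_kb^k$.*

1. *Between any two feasible flows of throughput at least $\gamma_0>0$, a migration of throughput at least $\rho\gamma_0/56$ can be computed in polynomial time.*
2. *For every list of at least two sizes and every choice of $k_0$, there is such an instance with two feasible flows of throughput 1 between which every migration has throughput at most $2\rho$.*

*Proof.* For a flow $\varphi$ of commodity $k_0$ alone, let $S\varphi$ share the amount on each path among all commodities, in proportion to their sizes. The loads do not change, so $S\varphi$ is feasible whenever $\varphi$ is. Its throughput is $|\varphi|/\sum_kb^k$.

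Let $\varphi$ and $\psi$ be the parts of the given flows $f$ and $g$ that belong to $k_0$. Both have value at least $\gamma_0b^{k_0}$. On the segment from $f$ to $S\varphi$, loads are at most $y(f)$, and every used path meets its bound under the load $y(f)$. The segment is therefore feasible, and its throughput is at least $\rho\gamma_0$ by concavity of $\gamma$. The same holds from $S\psi$ to $g$. Between $S\varphi$ and $S\psi$, apply $S$ to the migration given by Theorem 4.1 for commodity $k_0$ alone. This proves part 1.

For part 2, take two parallel arcs of capacity $c=1+\sum_kb^k$. Let $d^{k_0}=1/(c-b^{k_0})<1$, and let $d^k=1$ for $k\ne k_0$. The first flow sends $k_0$ on one arc and all other commodities on the other. The second flow exchanges the arcs.

In a migration of positive throughput, the sets of times at which $k_0$ uses each arc are nonempty, open in $[0,1]$, and cover $[0,1]$. They must intersect. At a common time both loads are at most $b^{k_0}$, so the throughput is at most $2\rho$. ∎

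No migration has a larger throughput than its endpoints, and $\rho\ge1/(\beta|K|)$. Part 1 thus approximates the best migration within a factor $56\beta|K|$. By Theorem 2.1, the exponent of $\beta$ cannot be lowered, even for two commodities, unless P = PSPACE.

## 6 Conclusion

Conditional delay constraints can force an operator to shed traffic when changing a routing, and deciding whether they do is PSPACE-complete for one commodity. With a common source and all paths available, a constant fraction of the total traffic can nevertheless be kept, using one intermediate flow on spliced paths.

We have not determined the best fraction, which lies between $1/56$ and $1/2$. It also remains open whether the concurrent throughput admits a guarantee depending only on $\beta$ and $|K|$ when the commodities share their source but not their destination.

## Appendix A. Proofs of the complexity results

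### A.1 Proof of Lemma 2.1

A lane wire and the station following it have total length $B$ times the absolute change of rank. Among paths between two given stations, one whose ranks are not monotone is therefore at least $2B$ longer than a monotone one. An increasing path uses only odd lanes, and a decreasing path uses only even lanes. Each conflict lies on exactly one lane of each parity, so a monotone path changes lanes only at hubs.

A light path takes the odd exit, because in Instance II the even exit is too long for it. It cannot also take the entry, since $6BM>\Lambda+M\delta$. It thus runs from $e_0$ to $e_{\rm ev}$. If it were not an odd path, its length would be at least $\Lambda+2B$, which exceeds its maximum delay.

A path that avoids $e_0$ and $e_{\rm ev}$ takes the entry and the even exit. If it were not an even path, its length would be at least $\Lambda+B$ in Instance I and $3\Lambda+B$ in Instance II. In each case this exceeds every maximum delay. ∎

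### A.2 Membership in PSPACE

For a set $Q$ of paths, let $X_Q$ be the set of feasible flows of throughput at least $\mu$ that use only paths of $Q$ and meet the delay bound on every path of $Q$. These finitely many sets are compact and convex. Their union is the set of feasible flows of throughput at least $\mu$.

The required migration therefore exists if and only if there are $Q_1,\dots,Q_l$ with $f\in X_{Q_1}$, $g\in X_{Q_l}$ and $X_{Q_i}\cap X_{Q_{i+1}}\neq\emptyset$ for all $i<l$.

Given such a chain, choose $\varphi^i\in X_{Q_i}\cap X_{Q_{i+1}}$, and put $\varphi^0=f$ and $\varphi^l=g$. By Carathéodory's theorem, each intermediate $\varphi^i$ can be replaced by a flow on at most $|A|+|K|$ of its paths, with the same loads and the same amount for each commodity. We may then shrink $Q_i$ to the paths used by $\varphi^{i-1}$ or $\varphi^i$. Sets of polynomial size thus suffice.

For such sets, each intersection test is a sentence of polynomial size in the existential theory of the reals, which is decidable in PSPACE [5]. The chain can be guessed one set at a time, and nondeterministic polynomial space equals PSPACE [15]. ∎

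## Appendix B. Proof of Lemma 4.2

The five properties hold initially. Assume that they hold at the start of an iteration.

**Condition (3).** By property 1 and Lemma 3.1 applied to $g$,
$$E_u(r)\le\langle y(f),\chi_r\rangle+\langle y(g),\chi_r\rangle-5\sigma_r\le\langle y(f),\chi_r\rangle-4\sigma_r .$$
The flow $\bar g+g^-\le g$ uses only paths of slack at most $\sigma_r$, so its load is at most $z^r$. For $p\in U$, Lemma 3.1 and property 3 then give
$$E_u(p)\le\sigma_p+\sigma_p+\langle z^r,\chi_p\rangle-5\sigma_p\le\langle z^r,\chi_p\rangle .$$
The left side of (3) is thus at most $\Gamma_r-4\sigma_r$. This is at most 0 because $r$ is good.

**Preservation of the properties.**

1. The vector $u$ changes by $\eta(\chi_J-\chi_r)\le0$.
2. The load of $\bar f+h$ increases by at most $\eta(\chi_w-\sum_pn_p\chi_p)\le\eta\chi_J$, by Lemma 4.1(1).
3. A path $p$ still used by $\bar f$ has belonged to $U$ in every iteration so far. Hence $0<\bar f_p\le f_p\,(1-\langle\xi,\chi_p\rangle/\sigma_p)$.
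4. Lemma 4.1(2) gives $\sum_{p\in U}\pi_p\le2+1$. Thus $|\bar f|$ decreases by at most $3\eta$ while $|h|$ increases by $\eta$.
5. The commodity of $w$ gains $\eta$ in $h$. By Lemma 4.1(1), it loses at least $\eta$ in $\bar f+\bar g$.

**Running time.** Each iteration sets a positive coordinate of $\bar f$ or $\bar g$ to zero, and these flows never increase. The number of iterations is therefore at most the number of paths used by $f$ plus the number used by $g$.

Each rate $\pi_p$ depends only on the input, $J$ and $\Pi$, so it has polynomial encoding length. The successive values of $\eta$ solve a triangular linear system, with one equation for each coordinate that reaches zero. Its coefficients are such rates, 0 or 1, and its right-hand sides are coordinates of $f$ or $g^+$. All numbers computed thus have polynomial encoding length. ∎
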